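# A Short Proof of the Stein-Haff Identity for a Singular Wishart Distribution and its Application to Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the Stein-Haff identity of Kubokawa and Srivastava for a singular Wishart matrix with a positive definite scale matrix. The identity is shown to be Green's formula for the logarithm of a singular value of the data matrix, and the required Laplacian is read off from the trace and determinant of a $2\times2$ matrix. No formula for the Wishart density, no explicit Jacobian and no derivative of an eigenvector is used. The proof covers integrable, absolutely continuous coefficient functions under either of two conditions: every term of the identity is integrable, or the integrals in the original integration by parts converge and its boundary terms vanish. As an application, the known dominance results for two ridge-type estimators of the precision matrix are derived by one calculation.

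*Key words and phrases:* Empirical Bayes procedure, Green's formula, Laplacian, precision matrix, singular value, singular Wishart, Stein-Haff identity.

## 1 Introduction

Risk comparisons for estimators of a normal covariance matrix $\boldsymbol\Sigma$, or of the precision matrix $\boldsymbol\Sigma^{-1}$, usually begin by removing the unknown parameter from a cross term. When the sample covariance matrix has full rank, this is done by the identity of Stein (1977) and Haff (1979). Kubokawa and Srivastava (2008, Lemma A.1) extended the identity to the case where the dimension exceeds the degrees of freedom, and based their dominance results on it. The purpose of this paper is to prove their identity by a more elementary argument.

To fix the setting, let $1\le n<p$, and let $\boldsymbol Y$ be a $p\times n$ matrix whose columns are independent $\mathcal N_p(\boldsymbol 0,\boldsymbol\Sigma)$ vectors, where $\boldsymbol\Sigma>0$. The matrix $\boldsymbol W=\boldsymbol Y\boldsymbol Y^t$ has the singular Wishart distribution $\mathcal W_p(\boldsymbol\Sigma,n)$. With probability one it can be written as

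$$
\boldsymbol W=\boldsymbol H_1\,\mathrm{diag}(\ell_1,\dots,\ell_n)\,\boldsymbol H_1^t,\qquad \ell_1>\cdots>\ell_n>0,
$$

where $\boldsymbol H_1=(\boldsymbol h_1,\dots,\boldsymbol h_n)$ has orthonormal columns. Put $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$, $\boldsymbol\Phi=\mathrm{diag}(\phi_1(\boldsymbol\ell),\dots,\phi_n(\boldsymbol\ell))$ and $\partial_i=\partial/\partial\ell_i$. Under regularity conditions stated in Section 2, the identity is

$$
E\big[\mathrm{tr}\,\boldsymbol H_1\boldsymbol\Phi\boldsymbol H_1^t\boldsymbol\Sigma^{-1}\big]
=E\Bigg[\sum_{i=1}^n\Big\{(p-n-1)\frac{\phi_i}{\ell_i}+2\partial_i\phi_i+2\sum_{j>i}\frac{\phi_i-\phi_j}{\ell_i-\ell_j}\Big\}\Bigg].\tag{1.1}
$$

Two routes to such identities are known. Kubokawa and Srivastava (2008), following Sheena (1995), integrated by parts in the joint density of $(\boldsymbol\ell,\boldsymbol H_1)$. That step is brief, but the factors $p-n-1$ and $1/(\ell_i-\ell_j)$ are supplied by the density. They come from the Jacobian of the singular value decomposition, a calculation on the Stiefel manifold for which see Uhlig (1994) and Srivastava (2003). Konno (2009) instead applied the normal integration by parts of Stein (1981) to $\boldsymbol Y$; see also Tsukuma and Kubokawa (2020). This avoids the Jacobian, but requires differentiation formulas for the eigenvectors as well as the eigenvalues. Differentials of singular vectors are also the basis of the related divergence formula of Candès, Sing-Long and Trzasko (2013).

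We follow the second route in integrating by parts with respect to $\boldsymbol Y$, but dispense with its eigenvector calculus. The point is to treat one index $i$ at a time and to write the relevant vector field as $\phi_i\nabla u_i$, where $u_i=\frac12\log\ell_i$. The eigenvectors then occur only inside the gradient of a scalar function. The gradient and Laplacian of that function can be found by changing a single entry of a diagonal matrix, which leads to a quadratic equation.

The ingredients have a history. The value of this Laplacian follows from the formula of Stein (1974) for functions of the singular values, recently rederived by Matsuda (2023), and is equivalent to the eigenvalue drift found by Bru (1989). The basis of directions we use appears in Candès *et al.* (2013), and the reduction to two levels is familiar from perturbation theory. In the nonsingular case, Bailly *et al.* (2026, Remark 3.2) discuss the Stein-Haff identity for gradient fields. What is offered here is the combination of these ideas into a short proof of (1.1) that assumes none of the results just cited.

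Section 2 states the identity with explicit conditions, together with the one lemma on which it rests. Section 3 applies it to ridge-type empirical Bayes estimators. The proofs are collected in the Appendix.

## 2 The Stein-Haff identity

### 2.1 Derivatives of a logarithmic singular value

Give the space of $p\times n$ matrices the inner product $\langle\boldsymbol A,\boldsymbol B\rangle=\mathrm{tr}\,\boldsymbol A^t\boldsymbol B$, and let $\nabla$, $\mathrm{div}$ and $\Delta$ be its gradient, divergence and Laplacian. Let

$$
\mathcal L=\{\boldsymbol\ell:\ell_1>\cdots>\ell_n>0\},
$$

and let $\mathcal U$ be the set of $\boldsymbol Y$ for which $\boldsymbol Y^t\boldsymbol Y$ has $n$ distinct positive eigenvalues. The complement of $\mathcal U$ is the zero set of a nonzero polynomial, namely the determinant of $\boldsymbol Y^t\boldsymbol Y$ times the discriminant of its characteristic polynomial. Hence $\mathcal U$ is open and has probability one. On $\mathcal U$ each $\ell_i$ is a simple root of the characteristic polynomial, so it is a smooth function of $\boldsymbol Y$.

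For $\boldsymbol Y\in\mathcal U$, write the singular value decomposition as $\boldsymbol Y=\sum_{i=1}^n s_i\boldsymbol h_i\boldsymbol v_i^t$, where $s_i=\sqrt{\ell_i}$. Define

$$
u_i=\log s_i,\qquad q_i=\boldsymbol h_i^t\boldsymbol\Sigma^{-1}\boldsymbol h_i,\qquad
\beta_i=\frac{p-n-1}{\ell_i}+2\sum_{j\le n,\ j\ne i}\frac1{\ell_i-\ell_j}.
$$

**Lemma 2.1** *On $\mathcal U$, for $i=1,\dots,n$,*

$$
\nabla u_i=s_i^{-1}\boldsymbol h_i\boldsymbol v_i^t\qquad\text{and}\qquad\Delta u_i=\beta_i.
$$

### 2.2 The identity and its conditions

Kubokawa and Srivastava (2008) leave the regularity conditions implicit, but some are necessary. For $n=1$ and $\phi_1=\ell_1^{1-p/2}$, the left side of (1.1) is finite and positive, while the integrand on the right is identically zero.

We set $\ell_0=\infty$ and $\ell_{n+1}=0$, and denote by $f$ the continuous density of $\boldsymbol\ell$ on $\mathcal L$. Its existence is shown in the Appendix, and its form is never needed.

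**Theorem 2.1** *Let $1\le n<p$ and $\boldsymbol\Sigma>0$. For each $i$, let $\phi_i$ be a measurable function on $\mathcal L$ with $E|\phi_i|<\infty$. Suppose that, for almost all values of the other coordinates, $\phi_i$ is locally absolutely continuous in $\ell_i\in(\ell_{i+1},\ell_{i-1})$. Then (1.1) holds under either of the following conditions:*

(a) *The terms $\phi_i/\ell_i$, $\partial_i\phi_i$ and $(\phi_i-\phi_j)/(\ell_i-\ell_j)$, $j>i$, all have finite expectations.*

(b) *For each $i$, $E|2\partial_i\phi_i+\beta_i\phi_i|<\infty$ and, for almost all values of the other coordinates, $\phi_if\to0$ as $\ell_i$ tends to either end of $(\ell_{i+1},\ell_{i-1})$.*

Condition (b) is what the original integration by parts uses, so the theorem contains the original result. Condition (a) involves no boundary limits and only the quantities displayed in (1.1). Under (a), the sum over $i$ may be taken outside the expectation.

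## 3 Application to empirical Bayes estimation

Consider estimating $\boldsymbol\Sigma^{-1}$ under the loss

$$
L_2(\boldsymbol\delta,\boldsymbol\Sigma)=\mathrm{tr}\,(\boldsymbol\delta-\boldsymbol\Sigma^{-1})^2\boldsymbol W^2 .
$$

Kubokawa and Srivastava (2008) compared $p\boldsymbol W^+$, where $\boldsymbol W^+$ is the Moore-Penrose inverse, with the ridge-type estimator

$$
\boldsymbol\delta^{EB}(\hat\lambda)=p(\boldsymbol W+\hat\lambda\boldsymbol I_p)^{-1},
$$

and proved dominance separately for two choices of $\hat\lambda$. Condition (a) is immediate in this problem, and their calculation can be arranged to cover both choices at once.

**Proposition 3.1** *Let $p>n\ge2$. Suppose that $\hat\lambda$ is a positive, continuously differentiable function on $\mathcal L$ such that*

$$
0\le\ell_i\partial_i\hat\lambda\le\hat\lambda\quad(i=1,\dots,n)
\qquad\text{and}\qquad
\sum_{i=1}^n\frac{\hat\lambda}{\ell_i+\hat\lambda}\le\frac{2(n-1)}p .
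$$

*Then $\boldsymbol\delta^{EB}(\hat\lambda)$ has strictly smaller $L_2$-risk than $p\boldsymbol W^+$ for every $\boldsymbol\Sigma>0$.*

Their two choices, for $0<c\le2(n-1)/p$, are the solution $\hat\lambda_M$ of $\sum_i\hat\lambda/(\ell_i+\hat\lambda)=c$ and $\hat\lambda_H=c/\sum_i\ell_i^{-1}$. Differentiation gives

$$
\frac{\ell_i\partial_i\hat\lambda_M}{\hat\lambda_M}=\frac{\ell_i/(\ell_i+\hat\lambda_M)^2}{\sum_j\ell_j/(\ell_j+\hat\lambda_M)^2},
\qquad
\frac{\ell_i\partial_i\hat\lambda_H}{\hat\lambda_H}=\frac{\ell_i^{-1}}{\sum_j\ell_j^{-1}},
$$

and both ratios lie in $[0,1]$. The second condition holds for $\hat\lambda_M$ by definition, and for $\hat\lambda_H$ because $\sum_i\hat\lambda_H/\ell_i=c$. This recovers their Propositions 3.2 and 3.3.

## A Appendix

### A.1 Proof of the Stein-Haff identity

**Proof of Lemma 2.1.** Fix $\boldsymbol Y\in\mathcal U$. Complete $\boldsymbol h_1,\dots,\boldsymbol h_n$ to an orthonormal basis of $\mathbb R^p$, and put $s_j=\ell_j=0$ for $j>n$. The fixed matrices $\boldsymbol E_{jk}=\boldsymbol h_j\boldsymbol v_k^t$, for $j\le p$ and $k\le n$, form an orthonormal basis of the matrix space. It therefore suffices to find the first two derivatives of $u_i(\boldsymbol Y+\tau\boldsymbol E_{jk})$ at $\tau=0$.

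In the bases $(\boldsymbol h_j)$ and $(\boldsymbol v_k)$, the matrix $\boldsymbol Y$ is diagonal and the perturbation adds $\tau$ to its $(j,k)$ entry. We make it square by appending zero columns, which does not alter $\boldsymbol Y\boldsymbol Y^t$. For small $\tau$ the positive eigenvalues keep their order.

If $j=k$, the only change is that $s_j$ becomes $s_j+\tau$. Thus the derivatives of $u_i$ are $1/s_i$ and $-1/\ell_i$ along $\boldsymbol E_{ii}$, and zero along the other $\boldsymbol E_{jj}$.

If $j\ne k$, the only change is in the block

$$
\boldsymbol B=\begin{pmatrix}s_j&\tau\\0&s_k\end{pmatrix}.
$$

Since $\boldsymbol B\boldsymbol B^t$ has trace $\ell_j+\ell_k+\tau^2$ and determinant $\ell_j\ell_k$, its eigenvalues are the roots $z$ of

$$
(z-\ell_j)(z-\ell_k)=\tau^2z.\tag{A.1}
$$

So $u_i$ is unchanged unless $\{j,k\}=\{i,r\}$ for some $r\ne i$. In that case the root near $\ell_i$ satisfies $\ell_i/z=1-\tau^2/(z-\ell_r)$, and hence

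$$
\tfrac12\log z=\tfrac12\log\ell_i+\frac{\tau^2}{2(\ell_i-\ell_r)}+o(\tau^2).
$$

The two derivatives are therefore $0$ and $1/(\ell_i-\ell_r)$.

Only $\boldsymbol E_{ii}$ gives a nonzero first derivative, which proves the formula for $\nabla u_i$. Each $r\le n$ with $r\ne i$ arises from two directions, $\boldsymbol E_{ir}$ and $\boldsymbol E_{ri}$. Each of the $p-n$ indices $r>n$ arises from $\boldsymbol E_{ri}$ alone and has $\ell_r=0$. Adding the second derivatives gives

$$
\Delta u_i=-\frac1{\ell_i}+2\sum_{r\le n,\ r\ne i}\frac1{\ell_i-\ell_r}+\frac{p-n}{\ell_i}=\beta_i.\qquad\blacksquare
$$

**Proof of Theorem 2.1.** Step 1 derives the identity. Steps 2 and 3 only enlarge the class of functions, and Step 2 is not needed for continuously differentiable functions satisfying (a).

*Step 1: Green's formula.* Let $\phi$ be continuously differentiable with compact support in $\mathcal L$. Put $\boldsymbol G=\phi(\boldsymbol\ell)\nabla u_i$ on $\mathcal U$ and $\boldsymbol G=\boldsymbol 0$ elsewhere. The eigenvalues are continuous in $\boldsymbol Y$ and $\langle\boldsymbol Y,\boldsymbol Y\rangle=\sum_k\ell_k$, so compact subsets of $\mathcal L$ have compact preimages in $\mathcal U$. Thus $\boldsymbol G$ is continuously differentiable with compact support.

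The density of $\boldsymbol Y$ has logarithmic gradient $-\boldsymbol\Sigma^{-1}\boldsymbol Y$, so integration by parts in each entry gives

$$
E\langle\boldsymbol G,\boldsymbol\Sigma^{-1}\boldsymbol Y\rangle=E[\mathrm{div}\,\boldsymbol G].
$$

By Lemma 2.1 and $\boldsymbol Y\boldsymbol v_i=s_i\boldsymbol h_i$, we have $\langle\nabla u_i,\boldsymbol\Sigma^{-1}\boldsymbol Y\rangle=q_i$. Also $\nabla\ell_k=2s_k\boldsymbol h_k\boldsymbol v_k^t$, so $\langle\nabla\ell_k,\nabla u_i\rangle$ equals $2$ if $k=i$ and $0$ otherwise. Consequently $\mathrm{div}\,\boldsymbol G=2\partial_i\phi+\phi\,\Delta u_i$, and

$$
E[\phi\,q_i]=E[2\partial_i\phi+\beta_i\phi].\tag{A.2}
$$

Now $T=\sum_i\phi_iq_i$ is the integrand on the left of (1.1). Pairing the terms $(i,j)$ and $(j,i)$ shows that $R=\sum_i(2\partial_i\phi_i+\beta_i\phi_i)$ is the integrand on the right. So (1.1) is the sum over $i$ of (A.2) with $\phi=\phi_i$.

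*Step 2: Condition* (b). The gradients $\nabla\ell_k$ are linearly independent, so $\ell_1,\dots,\ell_n$ can be completed to local coordinates near any point of $\mathcal U$. Split the normal density by a locally finite partition of unity with compact supports in such charts, and integrate out the remaining coordinates. Each piece gives a continuous function of $\boldsymbol\ell$, and only finitely many pieces meet the preimage of a compact subset of $\mathcal L$. Hence $\boldsymbol\ell$ has a continuous density $f$ on $\mathcal L$.

Let $\bar q_i=E[q_i\mid\boldsymbol\ell]$, which is bounded because $q_i$ is. Then (A.2) says that

$$
2\partial_if=(\beta_i-\bar q_i)f,\qquad i=1,\dots,n,
$$

in the sense of distributions. The right sides are locally bounded, so $f$ is locally Lipschitz and these equations hold almost everywhere. On almost every line in the $\ell_i$ direction, $\phi_if$ is therefore locally absolutely continuous, with

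$$
2\partial_i(\phi_if)=(2\partial_i\phi_i+\beta_i\phi_i-\bar q_i\phi_i)f.
$$

Under (b), the right side is integrable over $\mathcal L$, and its integral along almost every such line is zero. Fubini's theorem gives (A.2) for $\phi=\phi_i$, and (1.1) follows.

*Step 3: Condition* (a). Let $g_k=\ell_k-\ell_{k+1}$ and $\rho=\sum_{k=1}^n(g_k-\log g_k)$. The gaps $g_k$ identify $\mathcal L$ with $(0,\infty)^n$, so the sets $\{\rho\le m\}$ are compact. With $\phi_{n+1}=0$, the function

$$
D=\sum_{i=1}^n\phi_i\partial_i\rho=\phi_1-\sum_{k=1}^n\frac{\phi_k-\phi_{k+1}}{\ell_k-\ell_{k+1}}
$$

is integrable by (a), and so are $T$ and $R$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi(\rho/m)\phi_i$ have compact support, on which $\beta_i$ and $\partial_i\rho$ are bounded, so they satisfy (b). If the $\phi_i$ are continuously differentiable, Step 1 applies to these functions directly. In either case,

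$$
E[\chi(\rho/m)T]=E[\chi(\rho/m)R]+\frac2m\,E[\chi'(\rho/m)D].
$$

The last term is $O(1/m)$. Letting $m\to\infty$, dominated convergence gives $E[T]=E[R]$, which is (1.1). $\blacksquare$

### A.2 Proof of the proposition

**Proof of Proposition 3.1.** Put

$$
x_i=\frac{\hat\lambda}{\ell_i+\hat\lambda},\qquad w_i=\frac{\ell_i\partial_i\hat\lambda}{\hat\lambda},\qquad S=\sum_ix_i,\qquad Q=\sum_ix_i^2,\qquad\phi_i=\ell_ix_i.
$$

The loss is the squared norm of $\boldsymbol\delta\boldsymbol W-\boldsymbol\Sigma^{-1}\boldsymbol W$, and

$$
\boldsymbol\delta^{EB}(\hat\lambda)\boldsymbol W=p\sum_i(1-x_i)\boldsymbol h_i\boldsymbol h_i^t,
\qquad
p\boldsymbol W^+\boldsymbol W=p\sum_i\boldsymbol h_i\boldsymbol h_i^t.
$$

Both risks are thus finite, and the risk of $\boldsymbol\delta^{EB}(\hat\lambda)$ minus that of $p\boldsymbol W^+$ is

$$
d=p\,E\Big[p(Q-2S)+2\sum_i\phi_iq_i\Big].
$$

We have $0<\phi_i<\ell_i$, and the quantities

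$$
\frac{\phi_i}{\ell_i}=x_i,\qquad\partial_i\phi_i=x_i^2+w_ix_i(1-x_i),\qquad\frac{\phi_i-\phi_j}{\ell_i-\ell_j}=x_ix_j
$$

are bounded, so condition (a) holds. Using Theorem 2.1, $w_i\le1$ and $2\sum_{i<j}x_ix_j=S^2-Q$, we get

$$
E\Big[\sum_i\phi_iq_i\Big]\le E\big[(p-n+1)S+S^2-Q\big].
$$

Since $p\ge3$ and $Q<S^2$, it follows that

$$
\frac dp\le E\big[(p-2)Q+2S^2-2(n-1)S\big]<E\big[S\{pS-2(n-1)\}\big]\le0.\qquad\blacksquare
$$
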